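\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theo]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathcal H}
\newcommand{\LL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{On the limiting spectral distributions of high dimensional covariation matrices with bounded adapted volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine all limits that the spectral distribution of the empirical covariation matrix of an $N$-dimensional It\^o integral can have, when it is computed from $n$ equidistant observations and $N/n\to c\in(0,\infty)$. The integrand is uniformly bounded and may depend on the past in an arbitrary way. Only the spectra of the spot covariance matrices are prescribed. The limits are exactly the terminal values of a Mar\v cenko-Pastur equation that is controlled by couplings. For spot covariances between $I$ and $\kappa I$ we obtain sharp bounds at the lower edge. The smallest possible gap above zero is explicit for $c>1$. For $c<1$ it has order $(1-c)^{1+\kappa}$ when $\kappa$ is fixed, and it equals $\kappa^{-c/(1-c)+o(1)}$ as $\kappa\to\infty$. In this class every limit has a H\"older continuous distribution function away from zero, but for each $\kappa>1$ a Baire generic limit is singular.

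\medskip
{\it Keywords}: high frequency data, leverage effect, martingales, random matrices, smallest eigenvalue.

\medskip
{\it AMS 2020 Subject Classification}: 60B20, 60G44, 60H05, 62H12.
\end{abstract}

\section{Introduction}\label{sec1}

The spectrum of a large sample covariance matrix is well understood when the observations are independent; see \cite{MP} and the monograph \cite{BS}. High frequency returns are not independent, because their covariance reacts to past returns. This is the leverage effect. We ask what can happen to the spectrum when this reaction is left unspecified.

Let $W$ be an $N$-dimensional Brownian motion for a filtration $(\mathcal F_t)_{t\in[0,1]}$, let $f$ be a progressively measurable $\R^{N\times N}$-valued process, and put
\[
X_t=X_0+\int_0^t f_s\,dW_s,\qquad C_t=f_tf_t^*,
\]
where $^*$ denotes transposition. We call $C_t$ the spot covariance. With $\Delta_i=X_{i/n}-X_{(i-1)/n}$, the empirical covariation up to time $t$ is
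\[
[X]^N_{n,t}=\sum_{i\le nt}\Delta_i\Delta_i^*,\qquad [X]^N_n=[X]^N_{n,1}.
\]
Throughout, $N\to\infty$ and $N/n\to c\in(0,\infty)$. We write $F^A$ for the spectral distribution of a symmetric matrix $A$, and we identify probability measures with their distribution functions. The Stieltjes transform of a finite measure $\nu$ is $m_\nu(z)=\int(\lambda-z)^{-1}\nu(d\lambda)$.

Heinrich and Podolskij \cite{HP} proved that $F^{[X]^N_n}$ converges when $f$ is a bounded step function, independent of $W$, and all mixed spectral moments of the values of $C$ converge. Zheng and Li \cite{ZL} treat $f_t=a_tT$, where the scalar process $a$ may depend on $o(N)$ coordinates of $W$. They ask how the limit depends on the volatility process in general, and they expect this to be very hard without structural assumptions.

We drop both the independence and the mixed moment condition, and we prescribe only the spectrum of each single matrix $C_t$. The eigenvectors of $C_t$ can then be turned in response to the data, so there is no longer one limit. Our first result identifies the set of all limits.

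Fix $0\le\alpha\le\beta<\infty$. For probability measures on $[\alpha,\beta]$ let $d$ be the $L^1$-distance between quantile functions. A set $\HH$ of such measures is a {\it constraint} if their quantile functions form a non-empty closed convex subset of $L^1[0,1]$. The main examples are a single measure and the set of all probability measures on $[\alpha,\beta]$. Let $(\HH_t)_{t\in[0,1]}$ be constraints that are c\`adl\`ag in $t$ for the Hausdorff distance.

\begin{defn}
A {\it flow} is a family $(F_t)_{t\in[0,1]}$ of probability measures on $\R$, together with a probability kernel $\Lambda_t(d\nu)$ on finite measures of uniformly bounded mass, such that
\begin{equation}\label{flow}
m_{F_t}(z)=m_{F_0}(z)-\int_0^t\!\int\frac{m_\nu'(z)}{1+c\,m_\nu(z)}\,\Lambda_s(d\nu)\,ds,\qquad z\in\C^+ .
\end{equation}
It is {\it admissible} if $F_0=\delta_0$ and, for $dt\,\Lambda_t(d\nu)$-almost all $(t,\nu)$, there is a coupling $\pi(dx,d\lambda)$ of $F_t$ with some $H\in\HH_t$ such that
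\begin{equation}\label{coupling}
\nu(dx)=\int\lambda\,\pi(dx,d\lambda).
\end{equation}
\end{defn}

\begin{theo}\label{th1}
Consider the following conditions:\newline
(i) $\alpha I\le C_t\le\beta I$ for all $t$ and $N$.\newline
(ii) $\int_0^1 d(F^{C_t},\HH_t)\,dt\to0$ almost surely.
\begin{itemize}
\item[(a)] Under (i) and (ii), almost surely every subsequence has a further subsequence along which $F^{[X]^N_{n,t}}\to F_t$ weakly for all $t$, where $(F_t)$ is an admissible flow.
\item[(b)] Conversely, for every admissible flow there are integrands satisfying (i) and (ii) such that, almost surely, $F^{[X]^N_{n,t}}\to F_t$ weakly for all $t$. On each interval $[(i-1)/n,i/n)$ the integrand can be taken constant and a function of $\Delta_1,\dots,\Delta_{i-1}$.
\end{itemize}
\end{theo}

The next two theorems concern the uniformly elliptic class $I\le C_t\le\kappa I$, where $\kappa\ge1$. Here $\HH_t$ consists of all probability measures on $[1,\kappa]$, condition (ii) is void, and \eqref{coupling} just says that $F_t\le\nu\le\kappa F_t$. Let $\LL(c,\kappa)$ be the set of terminal values $F_1$ of admissible flows. By Theorem \ref{th1}, it is the set of all limiting spectral distributions in this class. The smallest possible gap above zero is
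\[
\lambda_*(c,\kappa)=\inf\{x>0:\ x\in\operatorname{supp}F\text{ for some }F\in\LL(c,\kappa)\}.
\]
We write $k_\kappa$ and $K_\kappa$ for positive constants that depend only on $\kappa$.

\begin{theo}\label{th2}
Every $F\in\LL(c,\kappa)$ is supported in $[0,\kappa(1+\sqrt c)^2]$ and has mass exactly $(1-1/c)^+$ at zero. Moreover:
\begin{itemize}
\item[(a)] If $c>1$, then
\[
\lambda_*(c,\kappa)=\max_{0<x<c-1}\ x\Big(1-\frac1{c-x}\Big)^{\kappa}.
\]
\item[(b)] If $c=1$, then $F(x)\le2x^{1/(1+\kappa)}$ for all $F\in\LL(1,\kappa)$ and $x\ge0$. Some $F\in\LL(1,\kappa)$ satisfies $F(x)\ge k_\kappa x^{1/(1+\kappa)}$ on $[0,1]$.
\item[(c)] If $c<1$, then
\[
k_\kappa(1-c)^{1+\kappa}\le\lambda_*(c,\kappa)\le K_\kappa(1-c)^{1+\kappa}.
\]
The lower bound also holds for the smallest eigenvalue: if $I\le C_t\le\kappa I$, then $\liminf\lambda_{\min}([X]^N_n)\ge k_\kappa(1-c)^{1+\kappa}$ almost surely.
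\item[(d)] If $c<1$ is fixed and $\kappa\to\infty$, then $\lambda_*(c,\kappa)=\kappa^{-c/(1-c)+o(1)}$.
\end{itemize}
\end{theo}

\begin{theo}\label{th3}
The set $\LL(c,\kappa)$ is weakly compact.
\begin{itemize}
\item[(a)] With $\gamma=1/(2\log(16\kappa))$, every $F\in\LL(c,\kappa)$ satisfies
\[
F([x-y,x+y])\le8\Big(\frac{y}{\min(x,c)}\Big)^{\gamma},\qquad x,y>0 .
\]
\item[(b)] If $\kappa>1$, the measures that are singular with respect to Lebesgue measure form a dense $G_\delta$ subset of $\LL(c,\kappa)$.
\end{itemize}
\end{theo}

In particular, for $c\le1$, spot covariances that stay arbitrarily close to the identity can produce a singular continuous limiting spectrum.

Section \ref{sec2} places these results in the literature and comments on their scope. All proofs are in section \ref{sec3}.

\section{Related problems and remarks}\label{sec2}

\subsection{Limit theory for structured volatility}

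If $C_t=w_tI$ with a non-random c\`adl\`ag function $w$, then \eqref{coupling} forces $\nu=w_tF_t$. Equation \eqref{flow} becomes the first order differential equation from the original proof of Mar\v cenko and Pastur \cite{MP}. For non-scalar $C_t$ it is not closed. The coupling $\pi$ records how the eigenvectors of $C_t$ lie relative to those of $[X]^N_{n,t}$.

Earlier work on this model imposes enough structure to single out one limit. Besides \cite{HP,ZL} we mention \cite{MWY}, which treats constant eigenvectors with time-varying eigenvalues. The Mar\v cenko-Pastur law is also known for martingale-type entries under conditions that make the rows and columns asymptotically isotropic; see \cite{A}. Closest to our question is the work of Ding and Zheng \cite{DZ}. They show that feedback in a scalar BEKK model can change the limiting spectrum. We are not aware of an earlier description of all limits for general adapted volatility.

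\subsection{The lower edge}

For $\kappa=1$, Theorem \ref{th2} recovers the edge $(1-\sqrt c)^2$ for $c>1$ and the hard edge exponent $1/2$. The dependence on $\kappa$ is caused by leverage. Suppose that $f$ is independent of $W$, that $C_t\ge I$ and that $n>N+1$. The data matrix is then distributed as a matrix of independent $\mathcal N(0,1/n)$ entries plus an independent matrix. The diagonal entries of $([X]^N_n)^{-1}$ are the inverse squared distances of each row from the span of the others. Hence
\[
\E\,N^{-1}\tr([X]^N_n)^{-1}\le n/(n-N-1),
\]
however large $C_t$ is. In contrast, the proof of Theorem \ref{th2}(d) shows that adding adapted volatility can push a fixed positive fraction of the eigenvalues arbitrarily close to zero.

Lower bounds for the smallest eigenvalue of adapted designs are usually obtained from small ball estimates, as in \cite{SMTJR}. These require $n/N$ to exceed a large constant. Theorem \ref{th2}(c) covers every $c<1$.

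The extremal model in Theorem \ref{th2}(a) and (b) has variance $\kappa$ on the span of the past increments and variance $1$ on its orthogonal complement. Gram-Schmidt orthogonalization turns it into a triangular matrix with independent entries. Such matrices and their limits were studied in connection with Muttalib-Borodin ensembles in \cite{Ch,FW}. What we add is that this model is extremal among all adapted ones.

\subsection{Remarks on the theorems and on the method}

Our results have counterparts for the law of $X_1$ in fixed dimension. The set of laws generated by bounded adapted volatility underlies the $G$-expectation of Peng \cite{P}. Uniform ellipticity gives H\"older estimates \cite{KS} but not absolute continuity \cite{FK}. We do not use these results, since the spectrum of $[X]^N_n$ obeys a different, nonlocal equation.

Theorem \ref{th1} shows that leverage within the sampling intervals, which destroys conditional normality, creates no additional limits. We use this in the proof of Theorem \ref{th2}(d).

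The main difficulty is Theorem \ref{th1}(b), because the controls are merely measurable. We smooth the solution and its coefficient together, in the spirit of the superposition principle for Fokker-Planck equations \cite{F}. Although \eqref{flow} is nonlinear, smoothing with the Cauchy kernel preserves it exactly. We then prove uniqueness for the smoothed equation by a maximum principle. Maximum principles for spectral distribution functions were developed for Dyson's equation in \cite{BDLL}.

Two limitations should be noted. Our constraints concern the spot covariances. The relation between the spectra of $[X]^N_n$ and of $\int_0^1C_t\,dt$, asked for in \cite{LLLZ}, is not determined here. Also, we do not obtain the exact value of $\lambda_*(c,\kappa)$ for $c<1$.

\section{Proofs}\label{sec3}

After some preliminaries we prove Theorem \ref{th1} in subsections \ref{necess} and \ref{steer}, Theorem \ref{th2} in subsections \ref{edge1} and \ref{edge2}, and Theorem \ref{th3} in subsections \ref{hoelder} and \ref{singular}. The letters $k,K$ denote positive constants that may change from line to line. We write $z=x+iy$ and $I_i=[(i-1)/n,i/n)$.

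\subsection{Basic properties of flows}

For non-zero $p,q$ in the closed upper half-plane, with arguments taken in $[0,\pi]$,
\begin{equation}\label{arg}
|\arg p-\arg q|\le\pi|p-q|/|p| .
\end{equation}
If $\nu$ has mass at most $b$, then $|m_\nu(z)|^2\le b\im m_\nu(z)/y$. Distinguishing whether or not $c|m_\nu|\le1/2$, we get
\begin{equation}\label{lower}
|1+c\,m_\nu(z)|\ge\min\big(1/2,\ y/(4cb)\big).
\end{equation}
For a probability measure $F$ define the bounded harmonic function
\[
\theta_F(z)=-\im\int\log(\lambda-z)\,F(d\lambda)=\int\frac{y\,F(\lambda)}{(\lambda-x)^2+y^2}\,d\lambda .
\]
It satisfies $(\partial_y+i\partial_x)\theta_F=m_F$ and $\theta_F(iy)\to\pi/2$ as $y\to\infty$. Hence \eqref{flow} is equivalent to
\begin{equation}\label{argflow}
\theta_{F_t}(z)=\theta_{F_0}(z)-\frac1c\int_0^t\!\int\arg\big(1+c\,m_\nu(z)\big)\,\Lambda_s(d\nu)\,ds .
\end{equation}
Letting $y\to0$ shows that every flow satisfies
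\begin{equation}\label{mono}
0\le F_s(x)-F_t(x)\le(t-s)/c,\qquad s\le t,\ x\in\R .
\end{equation}

We construct flows by the Markov-Krein transform; see \cite{K}. Let $\xi:\R\to[0,1]$ be measurable and vanish outside $[0,R]$, and write $m_\xi$ for the Stieltjes transform of $\xi(\lambda)d\lambda$. Since $0\le\im m_\xi<\pi$, the formula
\begin{equation}\label{MK}
1+c\,m_\nu=\exp(m_\xi)
\end{equation}
defines a measure $\nu$ on $[0,R]$ of mass $c^{-1}\int\xi$. Its absolutely continuous part has the density
\begin{equation}\label{MKdens}
\frac{\sin(\pi\xi(x))}{c\pi}\,\exp\Big(\text{p.v.}\!\int\frac{\xi(\lambda)}{\lambda-x}\,d\lambda\Big).
\end{equation}
Every compactly supported $\nu$ on $[0,\infty)$ arises in this way, with $\pi\xi(x)=\arg(1+c\,m_\nu(x+i0))$. By \eqref{argflow}, distribution functions of the form
\begin{equation}\label{flux}
F_t(x)=F_0(x)-\frac1c\int_0^t\xi_s(x)\,ds
\end{equation}
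form a flow with $\Lambda_t=\delta_{\nu_t}$, where $\nu_t$ corresponds to $\xi_t$.

We also need the following envelope rule.

\begin{lem}\label{env}
Let $u(t,z)=u(0,z)+\int_0^th(s,z)\,ds$, with $z$ in a separable metric space. Assume that $h$ is bounded, that the functions $h(s,\cdot)$ are equicontinuous at each point, and that $M(t)=\max_zu(t,z)$ is attained. Then $M$ is Lipschitz and, for almost every $t$, $M'(t)=h(t,z)$ at every maximizer $z$.
\end{lem}

\begin{proof}
The Lipschitz property is clear. Almost every $t$ is a point of differentiability of $M$ and a Lebesgue point of $h(\cdot,z)$ for a countable dense set of $z$. By equicontinuity it is then a Lebesgue point for all $z$. At a maximizer $z$, the function $M-u(\cdot,z)\ge0$ vanishes at $t$, so its derivative there is zero.
\end{proof}

\subsection{Limit points are flows}\label{necess}

It is useful to allow an initial matrix. Let $D$ be non-random and symmetric, with $F^D\to F_0$ weakly, and put
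\[
A_i=D+\sum_{j\le i}\Delta_j\Delta_j^*,\qquad \bar C_i=n\int_{I_i}C_t\,dt,\qquad
\nu_i=\frac1N\sum_{j=1}^N(u_j^*\bar C_iu_j)\,\delta_{x_j}.
\]
Here $(x_j,u_j)$ are the eigenvalues and measurably chosen orthonormal eigenvectors of $A_{i-1}$.

\begin{lem}\label{limit}
Assume $0\le C_t\le\beta I$. Almost surely, every subsequence has a further subsequence along which $F^{A_{\lfloor nt\rfloor}}\to F_t$ weakly, uniformly in $t$, and
\[
\frac1n\sum_{i=1}^n\delta_{(i/n,\nu_i)}\longrightarrow dt\,\Lambda_t(d\nu),
\]
where $(F_t,\Lambda_t)$ is a flow. This holds whatever the joint law of the models for different $N$.
\end{lem}

\begin{proof}
Fix $z\in\C^+$ and let $G=(A_{i-1}-z)^{-1}$. We have $\det(A_{i-1}+r\Delta_i\Delta_i^*-z)=\det(A_{i-1}-z)(1+r\Delta_i^*G\Delta_i)$. Following the logarithm from $r=0$ to $r=1$ gives
\[
\theta_{F^{A_{i-1}}}(z)-\theta_{F^{A_i}}(z)=\frac1N\arg(1+\Delta_i^*G\Delta_i).
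\]
By It\^o's formula,
\[
\Delta_i^*G\Delta_i=\frac Nn\,m_{\nu_i}(z)+e_i,\qquad e_i=2\int_{I_i}(X_t-X_{(i-1)/n})^*G\,dX_t .
\]
It\^o's formula also gives, for every $\mathcal F_{(i-1)/n}$-measurable real matrix $B$ and $t$ in the closure of $I_i$,
\begin{equation}\label{fourth}
\E\big[|B(X_t-X_{(i-1)/n})|^4\,\big|\,\mathcal F_{(i-1)/n}\big]\le3\big(\beta\tr(B^*B)/n\big)^2 .
\end{equation}
Since $\|G\|\le1/y$, the Burkholder inequality yields $\E|e_i|^4\le Kn^{-2}$. By the Borel-Cantelli lemma, $n^{-1}\sum_i|e_i|\to0$ almost surely. Now \eqref{arg} and \eqref{lower} show that
\begin{equation}\label{discrete}
\theta_{F^{A_{\lfloor nt\rfloor}}}(z)=\theta_{F^D}(z)-\frac1{cn}\sum_{i\le nt}\arg\big(1+c\,m_{\nu_i}(z)\big)+o(1).
\end{equation}
Almost surely this holds uniformly in $t$, for all $z$ in a countable dense set.

The same estimate with $G=I$ gives $\limsup N^{-1}\tr[X]^N_n\le\beta$. So the measures $F^{A_i}$ are uniformly tight, and so are the measures $\nu_i\le\beta F^{A_{i-1}}$. The rank inequality gives $\|F^{A_i}-F^{A_j}\|_\infty\le|i-j|/N$. The theorems of Arzel\`a-Ascoli and Prokhorov provide the subsequence, and \eqref{discrete} converges to \eqref{argflow}.
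\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}(a)]
Take $D=0$. It remains to check \eqref{coupling}. Average the ordered eigenvalues of $C_t$ over $t\in I_i$, and let $\bar H_i$ be the empirical distribution of the resulting vector. By Schur's theorem this vector majorizes $(u_j^*\bar C_iu_j)_j$. The latter is therefore its image under a doubly stochastic matrix. This matrix defines a coupling of $F^{A_{i-1}}$ and $\bar H_i$ which gives $\nu_i$ through \eqref{coupling}.

By convexity of the constraints, the c\`adl\`ag assumption and (ii), we have $n^{-1}\sum_id(\bar H_i,\HH_{i/n})\to0$. The set of triples $(F,\nu,H)$ linked by \eqref{coupling} is weakly closed, because couplings of tight families are tight and $\lambda$ is bounded. Passing to a limit point of $n^{-1}\sum_i\delta_{(i/n,\nu_i,\bar H_i)}$ proves admissibility.
\end{proof}

\begin{lem}\label{support}
In an admissible flow every $F_t$ is supported in $[0,\beta(1+\sqrt c)^2]$.
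\end{lem}

\begin{proof}
By \eqref{mono}, $F_t$ is supported in $[0,\infty)$. So \eqref{flow} extends to $z<0$, and with $v=1/z$ it reads
\[
\int\frac{F_t(d\lambda)}{1-v\lambda}=1+v\int_0^t\!\int\frac{\int(1-v\lambda)^{-2}\nu(d\lambda)}{1-cv\int(1-v\lambda)^{-1}\nu(d\lambda)}\,\Lambda_s(d\nu)\,ds .
\]
Suppose the moments of $F_t$ of order less than $j$ are bounded in $t$. Since $\nu\le\beta F_s$, the right side has a Taylor expansion of order $j$ as $v\uparrow0$. By monotone convergence the $j$-th moment of $F_t$ is the $j$-th coefficient. This coefficient is the integral of a polynomial with non-negative coefficients in the moments of $\nu$ of order less than $j$. By induction, all moments are at most those of a flow with $\nu=\beta F_s$. The model $C_t=\beta I$ provides such a flow. It consists of scaled Mar\v cenko-Pastur laws, which are supported in the stated interval.
\end{proof}

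\subsection{Steering the spectrum along a flow}\label{steer}

Let $p_\eta(x)=\eta/(\pi(x^2+\eta^2))$. We write $\mu^\eta$ for the measure $\mu*p_\eta$ and also for its density.

Let $(F_t,\Lambda_t)$ be a flow in which all $F_t$ and $\nu$ are supported in a fixed interval $[0,R]$. Fix $\eta>0$ and assume that, for almost all $(t,\nu)$, the function
\[
a_{t,\nu}(x)=\nu^\eta(x)/F_t^\eta(x)
\]
takes its values in $[\alpha,\beta]$. Choose non-random pairs $(t_i,\sigma_i)$ with $t_i\in I_i$, outside the exceptional null set, such that
\[
\frac1n\sum_{i=1}^n\delta_{(t_i,\sigma_i)}\longrightarrow dt\,\Lambda_t(d\nu).
\]
Independent draws from $n1_{I_i}(t)\,dt\,\Lambda_t(d\nu)$ have this property almost surely, so such pairs exist.

\begin{prop}\label{steering}
Let $F^D\to F_0^\eta$. Suppose that $\alpha I\le C_t\le\beta I$ and that
\begin{equation}\label{feedback}
u_j^*C_tu_j=a_{t_i,\sigma_i}(x_j),\qquad t\in I_i,\ 1\le j\le N,
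\end{equation}
for the eigenpairs $(x_j,u_j)$ of $A_{i-1}$. Then, almost surely, $F^{A_{\lfloor nt\rfloor}}\to F_t^\eta$ weakly, uniformly in $t$.
\end{prop}

\begin{proof}
Constants may depend on $\eta,R,\beta$ and $c$.

{\it Step 1: regularity of the coefficient.} For $\lambda\in[0,R]$ we have $|p_\eta'(x-\lambda)|\le Kp_\eta(x-\lambda)/(1+|x|)$, and also $|p_\eta''|\le Kp_\eta$. Hence every $a=a_{t,\nu}$ satisfies
\begin{equation}\label{smooth}
|a'(x)|\le K/(1+|x|),\qquad|a''(x)|\le K .
\end{equation}
Put $g(\lambda)=(a(\lambda)-a(x))/(\lambda-z)$. For $|\lambda-x|\le1$, Taylor's formula gives $|g'(\lambda)|\le K+Ky/|\lambda-z|^2$. For $|\lambda-x|>1$ we have $|g'(\lambda)|\le|a'(\lambda)|/|\lambda-x|+\beta/|\lambda-x|^2$, and $a'$ is square integrable. So $\int|g'|\le K$, uniformly in $z\in\C^+$. Integration by parts shows that for all probability measures $F,\tilde F$,
\begin{equation}\label{comm}
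\big|m_{a\tilde F}(z)-m_{aF}(z)-a(x)\big(m_{\tilde F}(z)-m_F(z)\big)\big|\le K\|\tilde F-F\|_\infty .
\end{equation}

{\it Step 2: a closed equation.} Let $(\tilde F_t)$ be a limit point as in Lemma \ref{limit}. By \eqref{feedback}, $\nu_i=a_{t_i,\sigma_i}F^{A_{i-1}}$. The functions $a_{t,\nu}$ are uniformly bounded, uniformly Lipschitz and pointwise continuous in $(t,\nu)$. So \eqref{discrete} gives
\begin{equation}\label{closed}
\theta_{\tilde F_t}(z)=\theta_{F_0^\eta}(z)-\frac1c\int_0^t\!\int\arg\big(1+c\,m_{a_{s,\nu}\tilde F_s}(z)\big)\,\Lambda_s(d\nu)\,ds .
\end{equation}
The family $(F_t^\eta)$ solves the same equation. Indeed, $a_{s,\nu}F_s^\eta=\nu^\eta$, and convolution with $p_\eta$ replaces $z$ by $z+i\eta$ in \eqref{argflow}.

{\it Step 3: uniqueness.} Let $w_t=\theta_{\tilde F_t}-\theta_{F_t^\eta}$ and
\[
\delta(t)=\sup_{z\in\C^+}|w_t(z)|=\pi\|\tilde F_t-F_t^\eta\|_\infty .
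\]
The function $\psi(z)=\log(y/(1+|z|^2))$ is negative and tends to $-\infty$ as $y\to0$ or $|z|\to\infty$. For $\eps>0$, the function $w_t+\eps\psi$ therefore attains its maximum $M(t)$ at some $z\in\C^+$. Its gradient vanishes there, which implies
\[
\big|m_{\tilde F_t}(z)-m_{F_t^\eta}(z)+\eps/y\big|\le\eps .
\]
For $a=a_{t,\nu}$ put $\tilde p=1+c\,m_{a\tilde F_t}(z)$ and $p=1+c\,m_{aF_t^\eta}(z)$. By \eqref{comm},
\[
|\tilde p+r-p|\le K(\eps+\delta(t)),\qquad r=c\,a(x)\eps/y\ge0 .
\]
The number $r$ may be large, but it has the right sign: moving a point of the upper half-plane to the right decreases its argument. Moreover, $p=1+c\,m_\nu(z+i\eta)$, so $|p|\ge k$ by \eqref{lower}. With \eqref{arg} we obtain
\[
\arg\tilde p\ge\arg(\tilde p+r)\ge\arg p-K(\eps+\delta(t)).
\]
The time derivative of $w_t$ given by \eqref{closed} is bounded and harmonic in $z$. Lemma \ref{env} thus applies and gives $M'(t)\le K(\eps+\delta(t))$ almost everywhere. Since $M(0)\le0$, letting $\eps\to0$ yields $\sup w_t\le K\int_0^t\delta(s)\,ds$.

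At a maximum of $-w_t+\eps\psi$ the sign of $r$ is reversed, and we get $\arg\tilde p\le\arg p+K(\eps+\delta(t))$. This gives the same bound for $\sup(-w_t)$. By Gronwall's lemma, $\delta=0$. So $(F_t^\eta)$ is the only limit point.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}(b)]
Let the flow be admissible. By Lemma \ref{support} and $\alpha F_t\le\nu\le\beta F_t$, the above setting applies for every $\eta$. We first choose $C_t$ so that both \eqref{feedback} and (ii) hold.

For a law $H$ let $Q_H(u)$ be the integral of its quantile function over $[0,u]$. Fix $i$, and let $(x,\lambda)$ be distributed according to a coupling of $F_{t_i}$ and $H\in\HH_{t_i}$ that yields $\sigma_i$. If $Z$ is independent with density $p_\eta$, then $a_{t_i,\sigma_i}(x+Z)=\E[\lambda\mid x+Z]$. The law $L$ of this variable is dominated by $H$ in convex order. That is, $Q_H\le Q_L$, with equality at $u=1$.

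Let $L'$ be the empirical distribution of the $N$ numbers on the right side of \eqref{feedback}, and let $\eps_i=\|Q_{L'}-Q_L\|_\infty$. Put
\[
J(u)=\max\big(Q_H(u)-\eps_i,\ \alpha u,\ Q_{L'}(1)-\beta(1-u)\big).
\]
This function is convex with slopes in $[\alpha,\beta]$, and $\|J-Q_H\|_\infty\le\eps_i$. Also $J\le Q_{L'}$, with equality at $0$ and $1$. Hence the numbers $N(J(j/N)-J((j-1)/N))$ lie in $[\alpha,\beta]$ and majorize the prescribed diagonal. By Horn's theorem \cite{H}, there is a real symmetric matrix with these eigenvalues that satisfies \eqref{feedback}. On $I_i$ let $C_t$ be a measurable choice of such a matrix, and let $f_t=C_t^{1/2}$.

Proposition \ref{steering} and \eqref{smooth} give $\max_i\eps_i\to0$ almost surely. The map $H\mapsto Q_H$ is continuous and injective on a compact set, so its inverse is uniformly continuous. Thus $d(F^{C_t},\HH_{t_i})\to0$ uniformly in $i$ and $t\in I_i$, and (ii) follows.

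It remains to remove the smoothing. Let $\eta=j^{-2}$. The law $F_0^\eta$ has mass less than $1/j$ outside $[-1/j,1/j]$. For large $N$, the matrix $D$ is therefore the sum of a matrix of norm at most $1/j$ and a matrix of rank at most $N/j$. The L\'evy distance between $F_t^\eta$ and $F_t$ is also at most $1/j$. Let $E_{N,j}$ be the event that the integral in (ii), or the L\'evy distance between $F^{[X]^N_{n,t}}$ and $F_t$ for some $t$, exceeds $4/j$. For fixed $j$, almost surely only finitely many $E_{N,j}$ occur.

This remains true if the models for different $N$ are independent. By the second Borel-Cantelli lemma, $\sum_N\PP(E_{N,j})<\infty$. Choose increasing $N_j$ with $\sum_{N\ge N_j}\PP(E_{N,j})\le2^{-j}$, and use the $j$-th construction for $N_j\le N<N_{j+1}$. The first Borel-Cantelli lemma completes the proof.
\end{proof}

\subsection{The lower edge for $c\ge1$}\label{edge1}

From now on admissibility means $F_0=\delta_0$ and $F_t\le\nu\le\kappa F_t$. For $0\le s\le1/c$ let $\mu_s$ be the image of $F_{cs}$ under $x\mapsto x/c$, and transform $\nu$ and $\Lambda$ in the same way. This replaces $c$ by $1$ in \eqref{flow} and \eqref{mono}. Integrating in $z$ gives
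\begin{equation}\label{log}
\int\log(\lambda-z)\,\mu_s(d\lambda)=\log(-z)+\int_0^s\!\int\log(1+m_\nu(z))\,\Lambda_r(d\nu)\,dr
\end{equation}
for $z\in\C^+\cup(-\infty,0)$.

\medskip\noindent{\it The atom.} Let $s\le1$. By \eqref{mono}, $\mu_s(\{0\})\ge1-s$. Hence $m_\nu(-w)\ge(1-r)/w$ at time $r\le s$, and \eqref{log} yields
\[
\int\log(\lambda+w)\,\mu_s(d\lambda)\ge(1-s)\log w-1,\qquad w>0 .
\]
Letting $w\to0$ shows $\mu_s(\{0\})\le1-s$. By monotonicity, $\mu_s(\{0\})=(1-s)^+$ for all $s$. With Lemma \ref{support} this proves the first sentence of Theorem \ref{th2}.

\medskip\noindent{\it The extremal flow.} On $I_i$ let $C_t=I+(\kappa-1)\Pi_{i-1}$, where $\Pi_{i-1}$ is the projection onto the span of $\Delta_1,\dots,\Delta_{i-1}$. Its rank is $\min(i-1,N)$ almost surely. Lemma \ref{limit} produces an admissible flow with
\begin{equation}\label{extremal}
\nu=\kappa\mu_s-(\kappa-1)(1-s)^+\delta_0
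\end{equation}
at time $s$. We call such a flow {\it extremal}.

\begin{lem}\label{gap}
For $0<s<1$ put
\[
\ell(s)=\max_{0<\psi<1-s}V(s,\psi),\qquad V(s,\psi)=\psi\Big(\frac{1-s-\psi}{1-\psi}\Big)^\kappa .
\]
Every admissible flow satisfies $\mu_s((0,\ell(s)))=0$. For an extremal flow, $\ell(s)$ lies in the support of $\mu_s$, and
\begin{equation}\label{J1}
\int_{\lambda>0}\lambda^{-1}\mu_s(d\lambda)=\big((1-s)^{-\kappa}-1\big)/\kappa .
\end{equation}
\end{lem}

\begin{proof}
Subtracting the atom in \eqref{log}, we get for $z<0$
\[
\int_{\lambda>0}\log(\lambda-z)\,\mu_s(d\lambda)=\int_0^s\!\int\log B_\nu(z)\,\Lambda_r(d\nu)\,dr,\qquad B_\nu(z)=-z(1+m_\nu(z)).
\]
Fix $w>0$ and let $J_j(s)=\int_{\lambda>0}(\lambda+w)^{-j}\mu_s(d\lambda)$. For small $v$,
\[
\frac{B_\nu(-w+v)}{B_\nu(-w)}=1-\sum_{j\ge1}b_jv^j,\qquad
b_j=\frac{1_{\{j=1\}}+\int\lambda(\lambda+w)^{-j-1}\nu(d\lambda)}{B_\nu(-w)} .
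\]
At time $r$ we have $B_\nu(-w)\ge\nu(\{0\})\ge1-r$, and therefore
\begin{equation}\label{bj}
0\le b_j\le\frac{1_{\{j=1\}}+\kappa J_j(r)}{1-r}.
\end{equation}
Define polynomials $P_j$ by $-\log(1-\sum_jb_jv^j)=\sum_jP_j(b_1,\dots,b_j)v^j/j$. Their coefficients are non-negative, and $P_j-jb_j$ does not involve $b_j$. Comparing coefficients gives
\[
J_j(s)=\int_0^s\!\int P_j(b_1,\dots,b_j)\,\Lambda_r(d\nu)\,dr .
\]
Let $(J_j^*)$ solve this triangular system with the upper bound of \eqref{bj} in place of $b_j$. It does not depend on $w$. Induction and Gronwall's lemma give $J_j\le J_j^*$. Letting $w\to0$,
\begin{equation}\label{negmom}
\int_{\lambda>0}\lambda^{-j}\mu_s(d\lambda)\le J_j^*(s),\qquad j\ge1 .
\end{equation}

In terms of the power series $\Psi(s,v)=v+\kappa\sum_jJ_j^*(s)v^j$, the system reads
\[
\partial_s\Psi=\frac{\kappa v\,\partial_v\Psi}{1-s-\Psi},\qquad\Psi(0,v)=v .
\]
Since $\partial_sV=-\kappa V/(1-s-\psi)$, its solution is the inverse of $V(s,\cdot)$ near zero. The function $\log V(s,\cdot)$ is strictly concave on $(0,1-s)$. So the inverse continues analytically along $[0,\ell(s))$, and its derivative blows up at $\ell(s)$. The coefficients of $\Psi$ are non-negative, and by Pringsheim's theorem its radius of convergence is $\ell(s)$. Together with \eqref{negmom} this proves the first claim.

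For an extremal flow, the gap just established allows us to let $w\to0$ in $b_j$. By \eqref{extremal}, the upper bound in \eqref{bj} becomes an equality. So \eqref{negmom} is an equality, which gives the second claim. Formula \eqref{J1} follows from $\partial_v\Psi(s,0)=(1-s)^{-\kappa}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}(a) and (b)]
For $c>1$, Lemma \ref{gap} gives $\lambda_*=c\,\ell(1/c)$. The substitution $x=c\psi$ proves (a).

Now let $c\le1$. Taking $\psi=\eps/2$ shows $\ell(1-\eps)\ge(\eps/2)^{1+\kappa}$. For $0\le x<(\eps/2)^{1+\kappa}$ we get $\mu_1(x)\le\mu_{1-\eps}(x)=\eps$. Hence
\begin{equation}\label{hardup}
\mu_1(x)\le2x^{1/(1+\kappa)},\qquad x\ge0 .
\end{equation}
For an extremal flow, take $\eps\le1/2$ and $x=256\kappa^2\eps^{1+\kappa}$. By \eqref{mono}, $\mu_{1-\eps}((0,\lambda])\le\mu_1(\lambda)$. Then \eqref{J1} and \eqref{hardup} give
\[
\frac{\eps^{-\kappa}}{2\kappa}\le\int_{\ell(1-\eps)}^\infty\frac{\mu_1(\lambda)}{\lambda^2}\,d\lambda
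\le\frac{\mu_1(x)}{\ell(1-\eps)}+4x^{-\kappa/(1+\kappa)}
\le\frac{\mu_1(x)}{\ell(1-\eps)}+\frac{\eps^{-\kappa}}{4\kappa}.
\]
So $\mu_1(x)\ge k_\kappa\eps$. Since $\mu_1$ is non-decreasing, an extremal flow satisfies
\begin{equation}\label{hardlow}
\mu_1(x)\ge k_\kappa x^{1/(1+\kappa)},\qquad0\le x\le1 .
\end{equation}
For $c=1$, \eqref{hardup} and \eqref{hardlow} are the assertions of (b).
\end{proof}

\subsection{The lower edge for $c<1$}\label{edge2}

\begin{proof}[Proof of Theorem \ref{th2}(c)]
Let $\sigma=1/c-1$. For an extremal flow, \eqref{mono} and \eqref{hardlow} give $\mu_{1/c}(x)\ge k_\kappa x^{1/(1+\kappa)}-\sigma$ on $[0,1]$. There is no atom at zero, so the upper bound follows for $c$ close to $1$. For the other $c$ it follows from $\lambda_*\le(1-\sqrt c)^2\le1$.

For the lower bound we use the barrier method of \cite{BSS,SV}, started after $N$ observations. Put $v_i=\sqrt{n/N}\,\Delta_i$ and $S_i=\sum_{j\le i}v_jv_j^*$. Let $0<w\le1$ and $M=4w^{-\kappa/(1+\kappa)}$. By Theorem \ref{th1}(a) and \eqref{hardup}, almost surely
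\[
\limsup\frac1N\tr(S_N+w)^{-1}\le\int_0^\infty\frac{2x^{1/(1+\kappa)}}{(x+w)^2}\,dx<M .
\]
We work on the event $\{\tr(S_N+w)^{-1}\le NM\}\in\mathcal F_{N/n}$. Starting from $l_N=-w$, we construct adapted numbers $l_i$ with $S_i>l_iI$ and $\tr(S_i-l_i)^{-1}\le NM$.

Given $l_{i-1}$, let $G=(S_{i-1}-l_{i-1})^{-1}$ and
\[
E_i=\Big\{v_i^*G^2v_i\ge\frac{\tr G^2}{2N},\quad v_i^*Gv_i\le24\kappa^3M\Big\}.
\]
By \eqref{fourth} and the Paley-Zygmund inequality, the first condition has conditional probability at least $1/(12\kappa^2)$. By Markov's inequality, the second fails with conditional probability at most $1/(24\kappa^2)$. So $\PP(E_i\mid\mathcal F_{(i-1)/n})\ge1/(24\kappa^2)$.

Let $\delta=1/(200\kappa^3MN)$ and $l_i=l_{i-1}+\delta1_{E_i}$. Since $\delta\|G\|\le1/2$, the matrix $G_\delta=(S_{i-1}-l_{i-1}-\delta)^{-1}$ satisfies $G\le G_\delta\le2G$, and it commutes with $G$. On $E_i$ the Sherman-Morrison formula gives
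\[
\tr(S_i-l_i)^{-1}=\tr G_\delta-\frac{v_i^*G_\delta^2v_i}{1+v_i^*G_\delta v_i}
\le\tr G+2\delta\tr G^2-\frac{\tr G^2}{98\kappa^3MN}\le\tr G .
\]
Off $E_i$ the trace does not increase either. By Azuma's inequality, almost surely
\[
\liminf\lambda_{\min}(S_n)\ge\liminf l_n\ge-w+2k\sigma w^{\kappa/(1+\kappa)},
\]
where $k\le1$ depends only on $\kappa$. With $w=\min(1,(k\sigma)^{1+\kappa})$, the right side is at least $\min(k\sigma,(k\sigma)^{1+\kappa})$. Multiplying by $c$ gives $\liminf\lambda_{\min}([X]^N_n)\ge(k(1-c))^{1+\kappa}$. By Theorem \ref{th1}(b), the same bound holds for $\lambda_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}(d)]
{\it Lower bound.} By Theorem \ref{th1}(b) we may assume that $\Delta_i$ is conditionally centered normal, with covariance between $I/n$ and $\kappa I/n$. Write $S=[X]^N_n$. For a fixed unit vector $u$ we have $\E\exp(nu^*Su/(4\kappa))\le2^{n/2}$. A net argument gives $\|S\|\le K\kappa$ outside an event of probability $e^{-n}$.

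The vector $(u^*\Delta_i)_{i\le n}$ has a density bounded by $(n/2\pi)^{n/2}$. Hence $\PP(u^*Su\le\eps^2)\le(\sqrt e\,\eps)^n$. A net of mesh $\eps/(2\sqrt{K\kappa})$ on the sphere yields, for $\eps\le1$,
\[
\PP\big(\lambda_{\min}(S)\le\eps^2/4\big)\le e^{-n}+(\sqrt e\,\eps)^n\big(6\sqrt{K\kappa}/\eps\big)^N .
\]
This is exponentially small if $\eps^{1-c}\le k\kappa^{-c/2}$. So $\lambda_*\ge k\kappa^{-c/(1-c)}$, with $k$ depending only on $c$.

{\it Upper bound.} Fix $0<\eps<1/4$, put $p=1-4\eps$ and $b=cp$, and fix an integer $j\ge1/(1-b)$. Constants may depend on these numbers but not on $\eta\in(0,1/2)$.

Let $\xi(x)=b(1-x)^j$ on $[0,1]$, and define $\nu$ by \eqref{MK}. The principal value in \eqref{MKdens} equals
\[
\xi(x)\log\frac{1-x}x+O(1)=-b\log x+O(1).
\]
Therefore
\begin{equation}\label{nulow}
\nu(dx)\ge k\,x^{-b}(1-x)^j\,dx\qquad\text{on }(0,1).
\end{equation}
Let $\bar\nu=\nu/\nu(\R)$, and let $G$ have density $j(1-x)^{j-1}$ on $[0,1]$. By \eqref{flux},
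\[
F_t=(1-\eps-tp)\,\delta_0+tp\,G+\eps\bar\nu
\]
is a flow with $\Lambda_t=\delta_\nu$.

We estimate $a=\nu^\eta/F_t^\eta$. Clearly $a\le K$. By \eqref{nulow},
\[
\nu^\eta\ge\tfrac13\nu([0,\eta])\,p_\eta\ge k\eta^{1-b}p_\eta .
\]
Also $(1_{[0,1]}*p_\eta)(x)\le K/(1+x^2)\le K\eta^{-1}\nu^\eta(x)$. So H\"older's inequality and \eqref{nulow} give
\[
G^\eta\le K(\nu^\eta)^{1-1/j}(1_{[0,1]}*p_\eta)^{1/j}\le K\eta^{-1/j}\nu^\eta\le K\eta^{b-1}\nu^\eta .
\]
Altogether, $k\eta^{1-b}\le a\le K$.

Apply Proposition \ref{steering} with $C_t=a_{t_i,\nu}(A_{i-1})$ on $I_i$. Choose $L$ so that the standard Cauchy law has mass at most $\eps$ outside $(-L,L)$. Since $F_1(\{0\})\ge3\eps$, the matrix $D+[X]^N_n$ has at least $(2\eps-o(1))N$ eigenvalues below $L\eta$. The matrix $D$ has at most $(\eps+o(1))N$ eigenvalues below $-L\eta$. By Weyl's inequality, $[X]^N_n$ has at least $(\eps-o(1))N$ eigenvalues in $[0,2L\eta]$.

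Now divide $C_t$ by its lower bound $k\eta^{1-b}$. We obtain an element of $\LL(c,K\eta^{b-1})$ with mass at least $\eps$ in $[0,K\eta^b]$ and no atom at zero. Hence $\lambda_*(c,\kappa)\le K\kappa^{-b/(1-b)}$ for all large $\kappa$. Finally let $\eps\to0$, so that $b\to c$.
\end{proof}

\subsection{H\"older continuity}\label{hoelder}

\begin{proof}[Proof of Theorem \ref{th3}(a)]
We use the rescaled flow $(\mu_s)$. Fix $x>0$, put $\Theta=16\kappa$ and $L=\log\Theta$, and note that $\gamma=1/(2L)$ and $\Theta^\gamma=\sqrt e$. Define
\[
M_s(y)=\int\frac{y^2\,\mu_s(d\lambda)}{(\lambda-x)^2+y^2},\qquad
E_s(y)=\int_y^{\Theta y}M_s(r)\,\frac{dr}r=\int\log\frac{|\lambda-x-i\Theta y|}{|\lambda-x-iy|}\,\mu_s(d\lambda).
\]
As $M_s$ is non-decreasing, $LM_s(y)\le E_s(y)\le LM_s(\Theta y)\le L$. Fix $y_0>0$ and let $A(s)=\max_{y\ge y_0}y^{-\gamma}E_s(y)$. Then
\begin{equation}\label{Mup}
M_s(r)\le A(s)r^\gamma/L,\qquad r\ge y_0 .
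\end{equation}
By \eqref{log} and Lemma \ref{env}, for almost every $s$ and every maximizer $y$,
\begin{equation}\label{Aprime}
A'(s)=y^{-\gamma}\int\log\frac{|1+m_\nu(x+i\Theta y)|}{|1+m_\nu(x+iy)|}\,\Lambda_s(d\nu).
\end{equation}

Put $B=A(s)y^{\gamma-1}/(4L)$. At a maximizer the right derivative in $y$ is non-positive, that is, $M_s(\Theta y)-M_s(y)\le\gamma E_s(y)$. It follows that $M_s(y)\ge E_s(y)/(2L)$. Since $\nu\ge\mu_s$,
\[
|1+m_\nu(x+iy)|\ge M_s(y)/y\ge2B .
\]
On the other hand, $(u^2+r^2)^{-1/2}\le\int_r^\infty(u^2+\rho^2)^{-1}d\rho$. So $\nu\le\kappa\mu_s$ and \eqref{Mup} give
\[
|m_\nu(x+i\Theta y)|\le\kappa\int_{\Theta y}^\infty\frac{M_s(\rho)}{\rho^2}\,d\rho\le\frac{\kappa A(s)(\Theta y)^{\gamma-1}}{L(1-\gamma)}\le B .
\]
If $A(s)\ge4L$, then $y\le1$ because $E_s\le L$. In that case $B\ge1$, and \eqref{Aprime} is non-positive. Also $A(0)\le\sqrt e\,Lx^{-\gamma}$, since $M_0(y)\le(y/x)^\gamma$. Hence $A(s)\le4L\min(x,1)^{-\gamma}$ for all $s$. As $y_0$ was arbitrary,
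\[
\mu_s([x-y,x+y])\le2M_s(y)\le8\big(y/\min(x,1)\big)^\gamma .
\]
Undoing the rescaling proves the claim.
\end{proof}

\subsection{Singular limits}\label{singular}

Admissible flows are supported in $[0,R]$ with $R=\kappa(1+\sqrt c)^2$, and they are equicontinuous by \eqref{mono}. Equation \eqref{argflow} and the condition $F_t\le\nu\le\kappa F_t$ pass to weak limits, as in subsection \ref{necess}. So $\LL=\LL(c,\kappa)$ is compact.

For Theorem \ref{th3}(b) we use a category argument of the kind familiar from \cite{S}. Let $\rho$ be the density of the absolutely continuous part of $F\in\LL$, and consider the Hellinger affinity
\[
\mathcal I(F)=\int_0^R\sqrt{\rho}\,dx=\inf_\varphi\frac12\Big(\int\varphi\,dF+\int_0^R\frac{dx}{\varphi}\Big).
\]
The infimum runs over positive continuous functions on $[0,R]$. Thus $\mathcal I$ is bounded and upper semicontinuous, and it vanishes exactly at the singular measures.

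\begin{lem}\label{contract}
Let $\kappa>1$. There is $q<1$ such that, for all $F\in\LL$ and $\delta>0$, some $\tilde F\in\LL$ satisfies $\|\tilde F-F\|_\infty\le\delta$ and $\mathcal I(\tilde F)\le q\,\mathcal I(F)+3\delta$.
\end{lem}

\begin{proof}
Let $a=\sqrt\kappa$, and choose $\eps\in(0,1)$ with $1<a/(1+\eps)$ and $a/(1-\eps)<\kappa$. Put $q=(2\pi)^{-1}\int_0^{2\pi}\sqrt{1+\eps\cos u}\,du<1$.

{\it Step 1: smoothing.} Take an admissible flow ending at $F$. Stop it at time $1-h$ and continue with $\nu=aF_t$. This continuation exists by Lemma \ref{limit}, applied with $C_t=aI$ and $F^D\to F_{1-h}$. By \eqref{mono} and semicontinuity, for small $h$ the new terminal value satisfies $\|F_1-F\|_\infty\le\delta/2$ and $\mathcal I(F_1)\le\mathcal I(F)+\delta$.

Write $m_0=m_{F_{1-h}}$ and $r=t-1+h$. The Mar\v cenko-Pastur theorem with an initial matrix \cite{MP,SB} states that $m_{F_t}(z)$ is the unique solution $m\in\C^+$ of
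\[
m=m_0(\omega),\qquad\omega=z-\frac{ra}{1+cam}.
\]
The function $-1/(1+cam_0)$ maps $\C^+$ into itself and is analytic at infinity with value $-1$. So it equals $-1+m_\sigma$ for a finite measure $\sigma\ne0$, and the equation becomes
\[
z=\Phi_r(\omega):=\omega+ra-ra\,m_\sigma(\omega).
\]

Let $O$ be the set of $x$ at which $m_{F_1}(x+i0)$ exists and lies in $\C^+$. It carries the absolutely continuous part of $F_1$. For $x\in O$ there is $\omega\in\C^+$ with $\Phi_h(\omega)=x$. Taking imaginary parts gives $ha\int|\lambda-\omega|^{-2}\sigma(d\lambda)=1$. Hence
\[
\re\Phi_h'(\omega)=ha\int\big(|\lambda-\omega|^{-2}-\re(\lambda-\omega)^{-2}\big)\,\sigma(d\lambda)>0 .
\]
By the implicit function theorem and uniqueness, $m_{F_t}(z)$ extends analytically in $(t,z)$ near $(1,x)$. So there is a relatively open set $U\subset(1-h,1]\times\R$ containing $\{1\}\times O$ on which $m_{F_t}(x)$ is smooth and $F_t$ has a positive density $\rho_t(x)$. On $U$, the function $\xi_t$ that corresponds to $\nu_t=aF_t$ through \eqref{MK} is smooth with values in $(0,1)$.

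{\it Step 2: modulation.} Choose a smooth function $\phi(t,x)$ with values in $[0,1]$ and compact support in $U$, such that $\int_{\{\phi(1,\cdot)<1\}}\sqrt{\rho_1}\,dx\le\delta/2$. For large $j$ put
\[
\tilde F_t(x)=F_t(x)+\frac\eps j\,\phi(t,x)\rho_t(x)\sin(jx),\qquad
\zeta_t(x)=-\frac{c\eps}j\,\partial_t\big(\phi(t,x)\rho_t(x)\big)\sin(jx).
\]
Then $\tilde F_t$ is a distribution function, and
\[
\tilde F_t(dx)=\big(1+\eps\phi\cos(jx)+o(1)\big)F_t(dx)
\]
uniformly as $j\to\infty$. For large $j$ we also have $0\le\xi_t+\zeta_t\le1$. By \eqref{flux}, $(\tilde F_t)$ is a flow whose control on $[1-h,1]$ is given by
\[
1+c\,m_{\tilde\nu_t}=(1+c\,m_{\nu_t})\exp(m_{\zeta_t}).
\]

The functions $\zeta_t$ have a common compact support and tend to zero in the H\"older norm of order $1/2$. So $m_{\zeta_t}\to0$ uniformly on the closed upper half-plane, and uniformly in $t$. Off the support of $\zeta_t$, the factor $\exp(m_{\zeta_t})$ is real and analytic, and Stieltjes inversion gives $\tilde\nu_t=\exp(m_{\zeta_t})\nu_t$ there. On a compact neighbourhood in $U$ of the support of $\phi$, the function $m_{\nu_t}$ is bounded and its imaginary part is bounded below. In both regions, therefore, $\tilde\nu_t=(1+o(1))\,aF_t$ uniformly.

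By the choice of $\eps$, we get $\tilde F_t\le\tilde\nu_t\le\kappa\tilde F_t$ for large $j$. Thus $\tilde F_1\in\LL$. Finally $\|\tilde F_1-F_1\|_\infty\to0$, and averaging the oscillation gives $\limsup_j\mathcal I(\tilde F_1)\le q\,\mathcal I(F_1)+\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}(b)]
For each $j\ge1$, the set $\{F\in\LL:\mathcal I(F)<1/j\}$ is open by semicontinuity. It is dense by finitely many applications of Lemma \ref{contract}. The intersection of these sets is the set of singular measures in $\LL$. By Baire's theorem it is a dense $G_\delta$ set.
\end{proof}

\end{document}
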